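# Lower Bounds for Gaussian Variational Inference with Generative Modeling of Incomplete Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Miyaguchi et al. (2022) predict from incomplete features by training a latent variable model on the difference of an evidence lower bound (ELBO) and an evidence upper bound (EUBO). We ask how tight this objective can be with Gaussian encoders when features are missing completely at random. Our lower bounds hold for every prior, every latent dimension and every factorized decoder that does not see the mask.

First, we construct distributions of $d$ binary features on which, with diagonal encoders, the EUBO gap plus the model's misfit to the features is $\Omega(d)$ when the missing rate is drawn uniformly from an interval. This order is optimal. At a fixed missing rate the bound is $\Omega(\sqrt d)$. For the ELBO, the same sum can be made $O(\ln d)$ on all binary data.

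Second, consider categorical targets and real features with a bounded density on the cube, each of which affects the prediction. Here the objective is consistent, and we determine the price. As $\delta\to0$, coming within $\delta$ of the ideal objective costs $(1+o(1))\ln(1/\delta)$ nats of misfit per observed feature, even with full-covariance encoders.

## 1 Introduction

We study prediction when some entries of the feature vector are unavailable, as with a medical record in which only some tests were run. A generative model handles all missingness patterns through one joint distribution. Discriminative training aims directly at the prediction. Miyaguchi et al. (2022) combine the two under the name DIG. They bound the conditional likelihood from below by an ELBO minus an EUBO, call the result CELBO, and implement it with diagonal Gaussian encoders.

Their analysis depends on the gap of this bound. Their surrogate transform preserves the parameters with zero gap, and their predictor is certified to an accuracy proportional to the gap. Unrestricted encoders close the gap. With Gaussian encoders, one can hope that a flexible decoder will arrange the latent space so that the posteriors are nearly Gaussian. This does happen for complete continuous data (Dai & Wipf, 2019). With incomplete data, however, a single latent space must serve all masks.

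We show that this requirement can force a choice between a tight bound and a good generative model, however large the networks are.

- **The EUBO can lose a constant per feature.** This occurs for binary features, diagonal encoders and a varying missing rate (Proposition 2).
- **The loss is specific to the upper bound.** On any binary data, the ELBO need only lose $(1+o(1))\ln d$ in total (Proposition 4).
- **Consistency has an exact price.** With a categorical target and relevant real features, CELBO can approach its ideal value, but only through models that treat every observed feature as an outlier (Proposition 5).

Section 2 fixes the notation and Section 3 states the results. Section 4 discusses earlier work, and Section 5 describes what remains open. All proofs are in the appendix.

## 2 Preliminary

### 2.1 DIG Formulation

Let $P$ be the law of the features $\mathbf x=(x_1,\dots,x_d)$ and the target $y$. The set $S\subset[d]$ of observed features is independent of $(\mathbf x,y)$. The incomplete input is $\mathbf u=(S,\mathbf x_S)$. Expectations over $(\mathbf u,y)$ refer to the true law.

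**Generative model.** A model is a joint law
$$Q(\mathbf z)\,Q(y|\mathbf z)\prod_{j\in[d]}Q(x_j|\mathbf z),\qquad \mathbf z\in\mathbb R^k .\tag{1}$$
This is the MCAR model of Miyaguchi et al. (2022, Equation 5). Unless stated otherwise, $k$ and all the factors are arbitrary. The *feature misfit* of the model is
$$B:=\mathbb E_S\,\mathrm{KL}\big(P(\mathbf x_S)\,\|\,Q(\mathbf x_S)\big).$$

**Encoders.** The encoders $q_\psi(\mathbf z|\mathbf u)$ and $q_\phi(\mathbf z|y,\mathbf u)$ are nondegenerate Gaussians whose parameters are arbitrary functions of their inputs.

### 2.2 Variational Gaps

Fix $\alpha>1$, put $\alpha':=\alpha/(\alpha-1)$, and let $D_\alpha$ be the Rényi divergence. The expected gaps of the ELBO and the EUBO for $\ln Q(\mathbf x_S)$ are
$$\Gamma^-:=\mathb E\,\mathrm{KL}\big(q_\psi(\mathbf z|\mathbf u)\|Q(\mathbf z|\mathbf u)\big),\qquad \Gamma^+:=\tfrac1{\alpha'}\,\mathbb E\,D_\alpha\big(Q(\mathbf z|\mathbf u)\|q_\psi(\mathbf z|\mathbf u)\big).$$
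We give the EUBO its optimal auxiliary normalizer, since any other choice enlarges the gap. The expected CELBO then falls short of the ideal value $\mathbb E\ln P(y|\mathbf u)$ by the *discrepancy*
$$\delta:=\mathbb E\,\mathrm{KL}\big(P(y|\mathbf u)\,q_\phi(\mathbf z|y,\mathbf u)\,\|\,Q(y,\mathbf z|\mathbf u)\big)+\Gamma^+ .\tag{2}$$
By the chain rule, $\delta$ is the model's excess cross entropy plus the CELBO gap. That gap is at least $\Gamma^+$.

**Challenge: the model is free.** It is easy to find one model whose posteriors are far from Gaussian. But training changes the model too, so a lower bound must cover every latent representation of the data.

## 3 Limits of Gaussian Variational Inference for DIG

Section 3.1 treats the EUBO, Section 3.2 the ELBO, and Section 3.3 the full objective.

### 3.1 Evidence Upper Bound

The relevant property of the masks is how much their size varies.

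**Definition 1** (Spread). *A mask law has spread $(w,\lambda)$ if $S$ is uniform given $|S|$, and there are $w+1$ consecutive values of $|S|$ that each have probability at least $\lambda/w$.*

Independent missingness at a fixed rate $p\in(0,1)$ has $w=\Theta(\sqrt d)$. If $p$ is drawn uniformly from a fixed interval for each instance, then $w=\Theta(d)$. In both cases $\lambda$ is constant.

**Proposition 2** (Looseness of EUBO). *There are absolute constants $c,w_0>0$ with the following property. For every mask law of spread $(w,\lambda)$ with $w\ge w_0$, there is a distribution on $\{0,1\}^d$ on which every model (1) and every diagonal Gaussian encoder satisfy*
$$B+\Gamma^+\ \ge\ c\,\lambda w/\alpha'.$$

A decoder that ignores $\mathbf z$ and outputs fair coins achieves $B+\Gamma^+\le d\ln2$. So for a varying missing rate, the worst-case order is exactly $d$, and no model improves on this trivial one by more than a constant factor. The target plays no role, so the result covers regression as well as classification. On these data, a model with $B=o(d)$ has CELBO gap $\Omega(d)$.

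Missingness is the cause. Without it, assign each $\mathbf x$ a unit Gaussian truncated to its own long interval. Mix these with weights $P(\mathbf x)$ to form the prior, and let the decoder read off the interval. Then $B=0$, and $\Gamma^+\to0$ as the intervals grow.

The hard distribution is uniform on a linear code. The proof rests on the following data processing inequality. For a finite random variable $Y$, put
$$J(Y):=\mathbb E\,\inf_q\mathrm{KL}\big(\mathrm{law}(\mathbf z|Y)\|q\big),$$
where $q$ ranges over diagonal Gaussians. Let $J(\emptyset)$ be the unconditional version.

**Lemma 3** (Contraction of Gaussian information). *Let $Y-X-\mathbf z$ be a Markov chain with $X,Y$ finite. Suppose that, for some $\rho\le1$ and all real $f$,*
$$\mathrm{Var}\big(\mathbb E[f(X)|Y]\big)\le\rho^2\|f(X)\|_{4/3}^2.\tag{3}$$
*Then, for an absolute constant $C_0\ge1$,*
$$I(Y;\mathbf z)\le C_0\big(\rho^2I(X;\mathbf z)+J(\emptyset)+J(Y)\big).$$

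In other words, $Y$ can retain much more than a $\rho^2$ fraction of the information only through non-Gaussian distributions. A few random coordinates of a good code do retain much more.

### 3.2 Evidence Lower Bound

**Proposition 4** (Near-tightness of ELBO). *For every distribution on $\{0,1\}^d$ with $d\ge3$ and every mask law, there is a model with prior $\mathcal N(0,1)$ and a Gaussian encoder such that*
$$B+\Gamma^-\le\ln d+\tfrac12\ln\ln d+C,$$
*where $C$ is an absolute constant.*

The decoder is a lookup table and need not be efficient. Together, Propositions 2 and 4 separate the two bounds exponentially. The ELBO encoder may select one completion of $\mathbf u$, whereas the EUBO encoder must cover all of them.

### 3.3 Conditional Evidence Lower Bound

CELBO does not penalize $B$, so it may reduce its gap by giving up the fit to the features. We determine the rate of this exchange under the following assumptions. Write $g_S(\mathbf x):=P(y=\cdot\,|\mathbf x_S)$.

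- **(A1)** The target takes $L<\infty$ values, $\mathbf x$ has a bounded density on $[0,1]^d$, and every mask has positive probability.
- **(A2)** For all $S$ and $j\notin S$, we have $g_{S\cup\{j\}}(\mathbf x)\ne g_S(\mathbf x)$ almost surely.

For example, (A2) holds for logistic regression with nonzero coefficients and independent uniform features.

**Proposition 5** (Price of consistency). *Assume (A1) and (A2). Let $B^*(\delta_0)$ be the infimum of $B$ over all models (1) and all Gaussian encoders, including full-covariance ones, with $\delta\le\delta_0$. Fix $\alpha$ and the data and mask laws. Then, as $\delta_0\to0$,*
$$B^*(\delta_0)=(1+o(1))\;\mathbb E|S|\;\ln(1/\delta_0).$$
*The upper bound needs only (A1). It is attained with a standard Gaussian prior, linear Gaussian feature decoders and diagonal encoders.*

Thus CELBO is consistent in the sense that $\inf\delta=0$. However, every sequence of models approaching this infimum has diverging feature misfit, and richer priors, decoders or covariances do not improve the leading constant.

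The lower bound comes from a rigidity property of finite Gaussian mixtures.

**Lemma 6** (Rigidity). *Let $q_0,\dots,q_L$ be Gaussian densities on $\mathbb R^k$, and let $G_a:=c_aq_a/q_0$ with $c_a\ge0$ for $a\in[L]$. For independent $\mathbf z,\mathbf z'\sim q_0$ and $t\in(0,1)$,*
$$\Pr\Big(\max_a|G_a(\mathbf z)-G_a(\mathbf z')|>t\Big)\le C_{L,t}\;\mathbb E\Big(\sqrt{\textstyle\sum_aG_a(\mathbf z)}-1\Big)^2,$$
*where $C_{L,t}$ depends only on $L$ and $t$.*

The same argument applies to the generative MCAR baseline of Miyaguchi et al., which averages the ELBOs of $(y,\mathbf u)$ and $\mathbf u$. That objective falls short of its ideal value by $B+\delta^-/2$, where $\delta^-$ is (2) with $\Gamma^-$ in place of $\Gamma^+$.

**Corollary 7** (Generative baseline). *Under (A1) and (A2), the infimum of $B+\delta^-/2$ over all models (1) and Gaussian encoders is positive.*

## 4 Related Work

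The EUBO is built on the bound of Dieng et al. (2017), whose gap is $\Gamma^+$. Pradier et al. (2019) and Geffner & Domke (2021) study the difficulty of optimizing such bounds by Monte Carlo. Proposition 2 holds even with exact expectations and global optimization.

For complete data, Dai & Wipf (2019) show that flexible decoders compensate for Gaussian encoders. Yacoby et al. (2020) describe failures caused by mismatched encoders. Shekhovtsov et al. (2022) characterize the models on which the ELBO is tight for exponential-family encoders and decoders. For incomplete data, Sudak & Tschiatschek (2023) regularize posteriors to agree across masks. The closest work is that of Simkus & Gutmann (2024), who observe that missingness makes posteriors more complex and propose mixture encoders. We know of no earlier quantitative lower bound for incomplete data that is uniform over priors, decoders and latent dimensions.

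Lemma 3 resembles an inequality stated by Erkip & Cover (1998), which Anantharam et al. (2013) showed to be false in general. Proposition 4 adapts index coding from channel simulation (Harsha et al., 2010; Li & El Gamal, 2018). The construction in Proposition 5 is a latent version of out-of-range imputation (Josse et al., 2019). The proof of Lemma 6 combines the Maurey–Pisier rotation with the classical linear independence of exponentials.

## 5 Conclusion

We have shown that, with Gaussian encoders, a tight DIG objective and a good model of the features can be incompatible. The bounds are sharp in order for binary features with a varying missing rate, and in the leading constant under (A1) and (A2).

Several cases remain open. We do not know whether Proposition 2 extends to full covariances, or whether $\sqrt d$ is the worst-case order at a fixed missing rate. We prove no lower bound when the features and the target are all continuous, or for mixture and flow encoders. The results apply to a model of the form (1) however it was trained. They do not cover mask-dependent models, such as the MNAR variant of Miyaguchi et al. or the auxiliary model defined by their surrogate transform.

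## A Proofs

We use two standard inequalities. For every event $E$, data processing gives
$$\mathrm{KL}(\nu\|\pi)\ge\nu(E)\ln\frac1{\pi(E)}-\ln2.\tag{4}$$
The Donsker–Varadhan formula applied to $(\alpha-1)\ln(\pi/q)$ gives
$$\mathrm{KL}(\nu\|q)\le\alpha'\,\mathrm{KL}(\nu\|\pi)+D_\alpha(\pi\|q).\tag{5}$$

### A.1 Proof of Lemma 3

Here $C$ denotes absolute constants. We may assume $J(\emptyset)<\infty$, so $\mathbf z$ has finite second moments and finite differential entropy $h(\mathbf z)$. Standardize each coordinate to mean zero and variance one.

**Reduction to one coordinate.** The best diagonal Gaussian matches means and variances, so
$$J(Y)=\tfrac12\sum_i\mathbb E\ln\big(2\pi e\,\mathrm{Var}(z_i|Y)\big)-h(\mathbf z|Y).$$
Since $h(\mathbf z)\le\frac k2\ln(2\pi e)$, we obtain
$$I(Y;\mathbf z)\le J(Y)+\tfrac12\sum_i\mathbb E[-\ln\mathrm{Var}(z_i|Y)].$$

Fix a coordinate $z$, let $\mathcal N=\mathcal N(0,1)$, and put
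$$J_0:=\mathrm{KL}(\mathrm{law}(z)\|\mathcal N),\qquad \kappa_X:=\mathrm{KL}(\mathrm{law}(z|X)\|\mathcal N),\qquad K:=\mathbb E\kappa_X.$$
Divergence from a product measure is superadditive. Summed over coordinates, the $J_0$ therefore total at most $J(\emptyset)$, and the $K$ total at most $I(X;\mathbf z)+J(\emptyset)$. With $v:=\mathrm{Var}(z|Y)$, it suffices to show
$$\mathbb E[-\ln v]\le C(\rho^2K+J_0).\tag{6}$$

Let $\mu_X$, $v_X$ and $m_X$ be the mean, variance and second moment of $z$ given $X$. The maximum entropy property of Gaussians gives
$$2\kappa_X\ge\mu_X^2+v_X-1-\ln v_X\ge m_X-1-\ln m_X.\tag{7}$$
For a sufficiently small absolute constant $\tau_0\le1/(2e)$, split
$$-\ln v=F(v)+\ln_+(\tau_0/v),\qquad F(v):=-\ln\max(v,\tau_0).$$

**The term $F(v)$.** Let $r$ be the density of $z$ relative to $\mathcal N$, and let $\mathcal G:=\{r(z)\le2e^{z^2/4}\}$. Then $\mathbb E[z^8\mathbf 1_{\mathcal G}]\le C$. Outside $\mathcal G$,
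$$rz^2\le4r\ln r\le16(r\ln r-r+1),$$
so $\mathbb E[z^2\mathbf 1_{\mathcal G^c}]\le16J_0$. Define functions of $X$ by
$$b:=\mathbb E[z^2\mathbf 1_{\mathcal G^c}|X]\,\mathbf 1\{\kappa_X>1\},\qquad a:=m_X-1-b.$$

On $\{\kappa_X\le1\}$, (7) gives $|a|\le C\sqrt{\kappa_X}$. The event $\{\kappa_X>1\}$ has probability at most $K$. On it, $a$ equals $\mathbb E[z^2\mathbf 1_{\mathcal G}|X]-1$, whose $L^4$ norm is at most $C$. Hölder's inequality with $\frac34=\frac14+\frac12$ now yields $\|a\|_{4/3}\le C\sqrt K$.

Let $\mu:=\mathbb E[z|Y]$. By (3) and (7), $\mathbb E\mu^2\le\rho^2\mathbb E\mu_X^2\le2\rho^2K$. Since $\mathbb Ea+\mathbb Eb=0$, we have $v=1+A+R$, where
$$A:=\mathbb E[a|Y]-\mathbb Ea,\qquad R:=\mathbb E[b|Y]-\mathbb Eb-\mu^2.$$
These satisfy $\mathbb EA=0$, $\mathbb EA^2\le C\rho^2K$ and $\mathbb E|R|\le32J_0+2\rho^2K$. The function $F$ is $1/\tau_0$-Lipschitz on $\mathbb R$, and $F(1+A)\le-A+CA^2$ for all real $A$. Hence $\mathbb EF(v)\le C(\rho^2K+J_0)$.

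**The logarithmic tail.** We have $\mathbb E\ln_+(\tau_0/v)=\int_0^{\tau_0}\Pr(v<\tau)\,d\tau/\tau$. Put $\pi_\tau:=\Pr(v_X\le2\tau)$. By (7),
$$\int_0^{\tau_0}\pi_\tau\,\frac{d\tau}\tau=\mathbb E\ln_+(2\tau_0/v_X)\le2K.$$
Let $\chi(\omega):=\mathbb Ee^{i\omega z}$ and $\Omega:=(2\tau)^{-1/2}$. Each $\tau$ falls in at least one of three cases.

1. *$\pi_\tau\le1/4$.* Since $v\ge\mathbb E[v_X|Y]$, the event $v<\tau$ implies $\Pr(v_X\le2\tau|Y)\ge1/2$. Chebyshev's inequality and (3) give $\Pr(v<\tau)\le16\rho^2\pi_\tau$.

2. *$\pi_\tau>1/4$, and $|\chi(\omega)|\le1/2$ for some $\omega\in[0,\Omega]$.* The event $v<\tau$ implies $|\mathbb E[e^{i\omega z}|Y]|\ge1-\omega^2v/2\ge3/4$. Applying (3) to real and imaginary parts gives $\Pr(v<\tau)\le16\rho^2\le64\rho^2\pi_\tau$.

3. *$|\chi|>1/2$ on $[0,\Omega]$.* For an independent copy $z'$,
$$\frac14\le\frac1\Omega\int_0^\Omega|\chi|^2=\mathbb E\frac{\sin\Omega(z-z')}{\Omega(z-z')}\le\Pr\Big(|z-z'|\le\frac8\Omega\Big)+\frac18.$$
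So some interval of length $16/\Omega$ has probability at least $1/8$. Its $\mathcal N$-measure is at most $10\sqrt\tau$. For $\tau_0$ small enough, (4) gives $J_0\ge\frac1{32}\ln(1/\tau)$. Such $\tau$ lie in $[e^{-32J_0},1]$ and contribute at most $32J_0$ to the integral.

The tail is therefore at most $128\rho^2K+32J_0$, which proves (6). ∎

### A.2 Proof of Proposition 2

Fix $\eta>0$ with $(6C_0+2)\eta\le0.1$. Then fix $\epsilon\in(0,1/26]$ with $h_2(13\epsilon)\le\eta/2$, where $h_2$ is the binary entropy in bits. Let $\ell,\dots,\ell+w$ be the sizes in Definition 1, and take $w$ large.

**The code.** Put $r:=\ell+\lceil\eta w\rceil$. Let $x_j:=\langle\mathbf g_j,\mathbf s\rangle$, with $\mathbf s$ uniform on $\mathbb F_2^r$ and vectors $\mathbf g_j\in\mathbb F_2^r$ chosen as follows.

Given an ordering of $[d]$, consider the nonempty subsets of its first $\ell+w$ positions that have at most $13\epsilon w$ elements beyond position $\ell$. Call the ordering *good* if the $\mathbf g_j$ sum to zero over none of these subsets. There are at most $2^{\ell+\eta w/2}$ of them. For independent uniform $\mathbf g_j$, a given ordering therefore fails with probability at most $2^{-\eta w/2}\le1/2$. Fix vectors for which at least half of all orderings are good.

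**Three mask sizes.** Take any model and encoder with $\gamma:=B+\Gamma^+<\infty$. Let $\gamma_m$ be the same sum for a uniform mask of size $m$. Since $\gamma\ge(\lambda/w)\sum_{m=\ell}^{\ell+w}\gamma_m$, there are integers
$$m_0\in\ell+[0,\epsilon w],\qquad m_1\in\ell+[2\epsilon w,3\epsilon w],\qquad m_2\in\ell+[(1-\epsilon)w,w]$$
with $\gamma_{m_i}\le2\gamma/(\lambda\epsilon)$. Put $t:=m_1-m_0\in[\epsilon w,3\epsilon w]$ and $n:=m_2-m_0\ge w/2$.

Draw disjoint uniform sets $S_0,V$ of sizes $m_0,n$, and a uniform $t$-subset $T$ of $V$. Then $S_0$, $S_0\cup T$ and $S_0\cup V$ are uniform masks of the three sizes. Write $\mathbf u_0:=(S_0,\mathbf x_{S_0})$.

Because $m_0-\ell+4t\le13\epsilon w$, with probability at least $1/2$ the pair $(S_0,V)$ has both of the following properties, given any possible $\mathbf u_0$.

- Any $4t$ features in $V$ are independent fair bits.
- The entropy of $\mathbf x_V$ is at most $(r-m_0)\ln2\le\eta w$.

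Fix such a pair and a value of $\mathbf u_0$. Draw $X:=\mathbf x_V\sim P(\cdot|\mathbf u_0)$ and then $\mathbf z\sim Q(\cdot|\mathbf u_0,X)$. Set $Y:=(T,\mathbf x_T)$, with $T$ independent of $(X,\mathbf z)$. The divergence of the law of $(X,\mathbf z)$ from $Q(X,\mathbf z|\mathbf u_0)$ equals
$$\beta:=\mathrm{KL}\big(P(\mathbf x_V|\mathbf u_0)\|Q(\mathbf x_V|\mathbf u_0)\big).$$

**Condition (3) holds with $\rho^2=3t/n\le1$.** For $A\subset V$, let $\chi_A:=(-1)^{\sum_{j\in A}x_j}$ and $\hat f(A):=\mathbb E[f\chi_A]$. Put $N^2:=\sum_{|A|\le t}3^{-|A|}\hat f(A)^2$. Since $\mathbf x_T$ is uniform and $\Pr(A\subset T)\le(t/n)^{|A|}$,
$$\mathrm{Var}(\mathbb E[f|Y])=\sum_{1\le|A|\le t}\Pr(A\subset T)\,\hat f(A)^2\le\frac{3t}nN^2.$$

Bonami's inequality (O'Donnell, 2014, Chapter 9) states that $\|\sum_A3^{-|A|/2}c_A\chi_A\|_4^2\le\sum_Ac_A^2$ for independent fair bits. For polynomials of degree at most $t$, the fourth moment is the same under $4t$-wise independence. Hence $g:=\sum_{|A|\le t}3^{-|A|}\hat f(A)\chi_A$ satisfies $\|g\|_4\le N$. It follows that $N^2=\mathbb E[fg]\le\|f\|_{4/3}N$, which gives (3).

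**$Y$ carries much information.** The law $Q(\mathbf x_V|\mathbf z,\mathbf u_0)$ is a product, so the chain rule gives
$$\beta\ge\sum_{j\in V}H(x_j|\mathbf z)-H(X|\mathbf z).$$
Consequently,
$$H(\mathbf x_T|\mathbf z,T)\le\frac tn\sum_{j\in V}H(x_j|\mathbf z)\le\frac tn(\eta w+\beta)\le2\eta t+\beta,$$
and $I(Y;\mathbf z)\ge t(\ln2-2\eta)-\beta$. On the other hand, $\rho^2I(X;\mathbf z)\le6\eta t$. Lemma 3 and the choice of $\eta$ imply
$$t/2\le\beta+C_0\big(J(\emptyset)+J(Y)\big).\tag{8}$$

**Averaging.** Write $D(\mathbf u):=D_\alpha(Q(\mathbf z|\mathbf u)\|q_\psi(\mathbf z|\mathbf u))$. By (5), data processing and the chain rule,
$$J(\emptyset)\le\alpha'\beta+D(\mathbf u_0),\qquad J(Y)\le\alpha'\beta+\mathbb E_Y D(\mathbf u_0,Y).$$
Averaged over all pairs $(S_0,V)$ and all $\mathbf u_0$, the nonnegative quantities $\beta$, $D(\mathbf u_0)$ and $\mathbb E_YD(\mathbf u_0,Y)$ are at most $\gamma_{m_2}$, $\alpha'\gamma_{m_0}$ and $\alpha'\gamma_{m_1}$, respectively. Since (8) holds for at least half of the pairs,
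$$\frac{\epsilon w}4\le3C_0\alpha'(\gamma_{m_0}+\gamma_{m_1}+\gamma_{m_2})\le\frac{18C_0\alpha'}{\lambda\epsilon}\,\gamma.\qquad∎$$

### A.3 Proof of Proposition 4

Draw $\mathbf c_1,\mathbf c_2,\dots$ independently from $P(\mathbf x)$. Let $i(\mathbf u)$ be the first index whose codeword agrees with $\mathbf u$. It is geometric with mean $1/P(\mathbf x_S)$. By Jensen's inequality, some fixed codebook satisfies
$$\mathbb E\ln i(\mathbf u)\le H:=\mathbb E[-\ln P(\mathbf x_S)]\le d\ln2.$$
Let $\pi_i\propto i^{-1-1/d}$, whose normalizer is at most $d+1$. Then $\mathbb E[-\ln\pi_{i(\mathbf u)}]\le H+\ln(2d+2)$.

Take disjoint intervals $I_i\subset[0,1]$ of lengths $\pi_i$. On $I_i$, the decoder outputs $\mathbf c_i$ with each bit flipped independently with probability $1/(d+1)$. Elsewhere it outputs fair coins. The encoder is centered at the midpoint of $I_{i(\mathbf u)}$ and has standard deviation $\pi_{i(\mathbf u)}/M$, where $M:=4\sqrt{\ln(d+1)}$.

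The encoder's divergence from the prior is at most $\ln(M/\pi_{i(\mathbf u)})+1/2$. Its sample leaves $I_{i(\mathbf u)}$ with probability at most $2(d+1)^{-2}$. The reconstruction loss is at most $1$ inside that interval and at most $d\ln(d+1)$ anywhere. Hence the expected negative ELBO, which equals $H+B+\Gamma^-$, is at most $H+\ln d+\ln M+C$. ∎

### A.4 Proof of Lemma 6

Discard zero weights and apply an affine map so that $q_0$ is standard. Let $\mathbf z_\vartheta:=\mathbf z\cos\vartheta+\mathbf z'\sin\vartheta$. For every $\vartheta$, the pair $(\mathbf z_\vartheta,\mathbf z_{\vartheta+\pi/2})$ has the law of $(\mathbf z,\mathbf z')$. Moreover, $T_a(\vartheta):=\ln G_a(\mathbf z_\vartheta)$ is a real trigonometric polynomial of degree at most two.

It therefore suffices to prove $M\le C_{L,t}\,\mathcal E$ for every tuple of at most $L$ such polynomials, where, for uniform $\vartheta$,
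$$M:=\Pr\Big(\max_a|e^{T_a(\vartheta)}-e^{T_a(\vartheta+\pi/2)}|>t\Big),\qquad \mathcal E:=\mathbb E\Big(\sqrt{\textstyle\sum_ae^{T_a(\vartheta)}}-1\Big)^2.$$
Suppose instead that a sequence of tuples has $M_n>n\mathcal E_n$. Then $\mathcal E_n\to0$. Pass to a subsequence along which $\sum_ae^{T_a}\to1$ almost everywhere and each index is of one of two types.

1. $T_a$ converges uniformly to some $T_a^*$.
2. $\|T_a\|_\infty\to\infty$, and $T_a/\|T_a\|_\infty$ converges to a nonzero polynomial.

A limit of the second type has finitely many zeros. It cannot be positive on an interval, since the sum tends to one. So $e^{T_a}\to0$ almost everywhere for these indices, and the indices of the first type satisfy $\sum_ae^{T_a^*}-1\equiv0$.

We claim that each $T_a^*$ is constant. View the polynomials as Laurent polynomials in $\zeta=e^{i\vartheta}$, so that the identity extends to $\mathbb C\setminus\{0\}$. Group its terms by the nonconstant part of their exponent. Every group with a nonzero such part has a positive coefficient.

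Two distinct nonconstant parts differ by a real trigonometric polynomial, which contains a positive power of $\zeta$. Along a generic ray $\zeta\to\infty$, the real part of every such difference tends to $\pm\infty$. If any group had a nonzero coefficient, one such group would dominate the others, contradicting the identity. This proves the claim.

For large $n$, the terms $e^{T_a}$ of the first type thus oscillate by less than $t$ and sum to at least $1-t/2$ everywhere. On the event defining $M$, some term of the second type must exceed $t$ at $\vartheta$ or $\vartheta+\pi/2$. The total at that point exceeds $1+t/2$. Markov's inequality gives $M_n\le2\mathcal E_n/(\sqrt{1+t/2}-1)^2$, a contradiction. ∎

### A.5 Proof of Proposition 5 and Corollary 7

**Upper bound.** Let $\mathbf z\sim\mathcal N(0,I_d)$, $\mathbf v:=\mathbf z/\epsilon$ and $x_j|\mathbf z\sim\mathcal N(v_j,\sigma^2)$, with $\sigma\le1$. The posterior $Q(\mathbf z|\mathbf u)$ is a diagonal Gaussian. Use it for both encoders, so that $\Gamma^+=0$.

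Extend each $g_S$ by the uniform distribution outside $[0,1]^S$, and set
$$\hat S:=\{j:|v_j|\le2\},\qquad Q(y=\cdot\,|\mathbf z):=(1-\epsilon)\,g_{\hat S}(\mathbf v)+\epsilon/L.$$
By (2), $\delta=\mathbb E\,\mathrm{KL}(g_S(\mathbf x)\|Q(\cdot|\mathbf z))$ with $\mathbf z\sim Q(\cdot|\mathbf u)$. The integrand is at most $\ln(L/\epsilon)$.

A missing coordinate enters $\hat S$ with probability at most $2\epsilon$. As $\sigma\to0$, the observed coordinates satisfy $\mathbf v_S\to\mathbf x_S$ in probability, with uniformly bounded densities. Approximating $g_S$ in $L^1$ by continuous functions shows that $g_S(\mathbf v)\to g_S(\mathbf x)$ in probability. Therefore
$$\limsup_{\sigma\to0}\delta\le-\ln(1-\epsilon)+2d\epsilon\ln(L/\epsilon).$$

Under $Q$, the features are independent $\mathcal N(0,\epsilon^{-2}+\sigma^2)$ variables. Since $P$ has a bounded density on the cube, $B\le\mathbb E|S|\ln(1/\epsilon)+O(1)$. Taking $\epsilon=\delta_0/\ln^2(1/\delta_0)$ and then $\sigma$ small proves the upper bound.

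**Lower bound: the model rarely changes its prediction.** Assume $B<\infty$ and fix $t\in(0,1)$. Below, $C$ may depend on $t$, $L$, $\alpha$ and the mask law, but not on the model or encoders.

Fix $\mathbf u=(S,\mathbf x_S)$ and let $\delta(\mathbf u)$ be its contribution to (2). Put
$$\pi:=Q(\cdot|\mathbf u),\quad q_0:=q_\psi(\cdot|\mathbf u),\quad f_a(\mathbf z):=Q(y=a|\mathbf z),\quad G_a:=P(a|\mathbf u)\,q_\phi(\cdot|a,\mathbf u)/q_0.$$
The squared Hellinger distance $\mathsf H^2(\nu,\nu'):=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$ is at most either KL divergence, and $\mathrm{KL}\le D_\alpha$. By (2) and the triangle inequality,
$$\mathsf H^2(\pi,q_0)\le\alpha'\delta(\mathbf u),\qquad \sum_a\mathbb E_{q_0}\big(\sqrt{G_a}-\sqrt{f_a}\big)^2\le2\alpha'\delta(\mathbf u).\tag{9}$$

Since $\sum_af_a=1$, we have $(\sqrt{\sum_aG_a}-1)^2\le\sum_a(\sqrt{G_a}-\sqrt{f_a})^2$. Also, $|G_a-f_a|>t$ implies $|\sqrt{G_a}-\sqrt{f_a}|\ge t/3$. By Lemma 6 and Markov's inequality, the event
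$$F:=\{\|f(\mathbf z)-f(\mathbf z')\|_\infty>3t\}$$
has probability at most $C\delta(\mathbf u)$ under $q_0\otimes q_0$. The same holds under $\pi\otimes\pi$, because
$$(\pi\otimes\pi)(F)\le2(q_0\otimes q_0)(F)+4\mathsf H^2(\pi,q_0).$$

For $j\notin S$, draw $(x_j,\mathbf z)\sim Q(\cdot|\mathbf u)$ and, independently, $\mathbf z'\sim\pi$. The factorization (1) gives
$$Q(y=\cdot\,|\mathbf u,x_j)-Q(y=\cdot\,|\mathbf u)=\mathbb E[f(\mathbf z)-f(\mathbf z')\,|\,x_j].$$
Let $E$ be the event that this vector has sup norm above $4t$. On $E$, the conditional probability of $F$ given $x_j$ is at least $t$. Thus $Q(E|\mathbf u)\le C\delta(\mathbf u)$. Since the mask $S$ has positive probability, $E$ has probability at most $C\delta_0$ under $P(\mathbf x_S)Q(x_j|\mathbf x_S)$.

**Lower bound: the data almost always change it.** As $\delta_0\to0$, Pinsker's inequality shows that the model's predictions converge to the true ones in $P$-probability, for every mask and uniformly over admissible models. So
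$$P(E)\ge P\big(\|g_{S\cup\{j\}}-g_S\|_\infty>5t\big)-o(1).$$
By (4),
$$\mathbb E\,\mathrm{KL}\big(P(x_j|\mathbf x_S)\|Q(x_j|\mathbf x_S)\big)\ge P(E)\ln\frac1{C\delta_0}-\ln2.$$
Divide by $\ln(1/\delta_0)$, let $\delta_0\to0$, and then let $t\to0$. By (A2), each such conditional divergence is at least $(1-o(1))\ln(1/\delta_0)$. The chain rule gives
$$\mathrm{KL}\big(P(\mathbf x_S)\|Q(\mathbf x_S)\big)\ge(1-o(1))\,|S|\ln(1/\delta_0).$$
Averaging over $S$ proves Proposition 5.

**The corollary.** The lower bound used $\Gamma^+$ only to obtain (9), which holds equally with $\Gamma^-$. Hence $\delta^-\to0$ forces $B\to\infty$, and $B+\delta^-/2$ cannot tend to zero. ∎
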